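\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand\x{\bm{x}}
\renewcommand\a{\bm{a}}
\newcommand\bb{\bm{b}}
\newcommand\e{\bm{e}}
\newcommand\w{\bm{w}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\q{\bm{q}}
\newcommand\bz{\bm{0}}
\newcommand\bdelta{\bm{\delta}}
\newcommand\bbeta{\bm{\beta}}
\newcommand\bomega{\bm{\omega}}
\newcommand\bsigma{\bm{\sigma}}
\newcommand\R{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Arw}{Arw}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof that sum-of-norms clusters can be certified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering reads its clusters from the exact minimizer of a convex function, whereas algorithms return only approximations. Jiang and Vavasis \cite{JV} proposed a test that certifies the clusters from an approximate primal-dual solution. Their main theorem says that the test eventually succeeds along a primal-dual path following algorithm, unless the parameter $\lambda$ is one of finitely many fusion values.

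We give a short, self-contained proof of this theorem, for the same test and for all multiplicative weights. The proof rests on one inequality, obtained by averaging over a cluster. It does not construct a strictly complementary solution, and it uses no convergence theorem for the central path and no estimates of the complementarity residuals. It also covers wide neighborhoods of the central path and methods that work directly with second-order cones.
\end{abstract}

\textbf{keywords:} Sum-of-norms clustering, finite termination, duality gap, path following, second-order cone programming

\section{Introduction}
\label{sec:intro}
Clustering asks for a division of data $\a_1,\ldots,\a_n\in\R^d$ into groups of nearby points. Sum-of-norms clustering \cite{pelckmans,hocking,lindsten} does this by convex optimization. With a parameter $\lambda>0$ and multiplicative weights $r_1,\ldots,r_n>0$, the problem is
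\begin{equation}
\min_{\x_1,\ldots,\x_n\in\R^d} f'(\x)=\frac12\sum_{i=1}^n r_i\norm{\x_i-\a_i}^2+\lambda\sum_{i<j}r_ir_j\norm{\x_i-\x_j},
\label{eq:son}
\end{equation}
where the norm is Euclidean. The objective is strongly convex and so has a unique minimizer $\x^*$. The \emph{clusters} are the classes of indices under the relation $\x_i^*=\x_j^*$.

These equalities cannot be read from an approximation to $\x^*$. Jiang and Vavasis \cite{JV} therefore designed a test that takes a primal-dual feasible solution and a proposed partition, and accepts only if the partition is correct. Their main result \cite[Theorem 7.1]{JV} concerns path following algorithms that satisfy the assumptions of Luo, Sturm and Zhang \cite{Luo}. If no clusters fuse at $\lambda$, then the test accepts every iterate whose duality gap is small enough.

This paper gives a simpler proof of that result. The idea is as follows. Suppose that the clusters at $\lambda$ are already present at $\lambda-\eta$. Averaging over a cluster shows that the primal cone variables inside it are at most a constant times the gap. Near the central path, the product of such a variable with its dual slack is at least a constant times the gap. So the dual variables inside a cluster stay a fixed distance from their bound. Up to sign, the vectors examined by the test coincide with these dual variables at every optimal solution, and continuity finishes the proof.

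Section~\ref{sec:related} compares this argument with earlier ones. The averaging inequality is proved in Section~\ref{sec:suff}. Sections~\ref{sec:feas} and~\ref{sec:test} recall the conic formulation and the test, and Section~\ref{sec:path} isolates the one property of path following that we need. The main theorem is stated and proved in Section~\ref{sec:guarantee}. The appendices contain two supplements on which the main theorem does not depend.

\section{Related work}
\label{sec:related}
Hocking et al.\ \cite{hocking} conjectured that clusters never split as $\lambda$ grows. Chiquet, Gutierrez and Rigaill \cite{chiquet} proved this agglomeration property for \eqref{eq:son} by describing clusters through certain subgradients, called CGR subgradients after them. Jiang, Vavasis and Zhai \cite{JVZ} give an exposition, and Dunlap and Mourrat \cite{DM} extend the description to general measures. Lemma~\ref{lem:nec} and Corollary~\ref{cor:agg} below are due to Chiquet et al. We reprove them so that no work is left to a citation.

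The only proof of the test guarantee that we know is that of Jiang and Vavasis \cite{JV}; see also Jiang's thesis \cite{thesis}. It has three stages. First, a strictly complementary optimizer is built from an auxiliary problem with one point per cluster. Second, an error bound of Luo et al.\ \cite{Luo} for semidefinite programming places the iterates within $O(\mu)$ of the analytic center of the optimal set, where $\mu$ is the gap. Third, the complementarity residuals are bounded by $O(\sqrt\mu)$, and four lemmas estimate the CGR subgradients term by term. Here Theorem~\ref{thm:avg} and Lemmas~\ref{lem:path} and~\ref{lem:margin} replace the first two stages, and formula \eqref{eq:qsimple} removes the third. We keep from \cite{JV} the idea of borrowing multipliers from a smaller value of $\lambda$.

Playing an upper bound on one variable against a centrality bound on a complementary product is a classical device. G\"uler and Ye \cite{GY} used it to show that limit points of path following methods for linear programming are strictly complementary. Terlaky and Wang \cite{TW} use bounds of this kind to identify the optimal partition in second-order cone programming. Lemma~\ref{lem:margin} is an instance of the same device. Averaging combined with convexity is also standard. Our contribution is to observe that these elementary tools give the whole theorem.

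\section{Sufficient conditions on clustering}
\label{sec:suff}
The families $\bdelta_{ij}$ and $\q_{ij}$ of vectors in $\R^d$ are always antisymmetric, so that $\bdelta_{ji}=-\bdelta_{ij}$ and $\bdelta_{ii}=\bz$. By the subgradient optimality condition, $\x^*$ minimizes \eqref{eq:son} if and only if there is a family $\bdelta^*$ with
\begin{equation}
\x_i^*=\a_i+\sum_{j=1}^n r_j\bdelta^*_{ij},\qquad
\norm{\bdelta_{ij}^*}\le\lambda,\qquad
\bdelta^*_{ij}=-\lambda\frac{\x_i^*-\x_j^*}{\|\x_i^*-\x_j^*\|}\ \text{ if }\x_i^*\ne\x_j^*.
\label{eq:kkt}
\end{equation}

Let $C\subseteq\{1,\ldots,n\}$ be nonempty. A \emph{$\rho$-certificate} for $C$ is a family $(\q_{ij})_{i,j\in C}$ such that $\norm{\q_{ij}}\le\rho$ and $\a_i-\sum_{j\in C}r_j\q_{ij}$ is the same vector for all $i\in C$. With $C$ understood, write
\[
\bb_i(\bdelta)=\a_i+\sum_{j\in C}r_j\bdelta_{ij},\qquad i\in C.
\]

\begin{lemma}[Chiquet et al.\ \cite{chiquet}]
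\label{lem:nec}
If $C$ is a cluster and $\bdelta^*$ satisfies \eqref{eq:kkt}, then $\bb_i(\bdelta^*)$ is the same for all $i\in C$. Thus $-\bdelta^*$ gives a $\lambda$-certificate for $C$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, $\bb_i(\bdelta^*)=\x_i^*-\sum_{k\notin C}r_k\bdelta^*_{ik}$, and no term on the right depends on $i\in C$.
\end{proof}

For any $\x$, put $r'=\sum_{i\in C}r_i$ and $\bar\x=\frac1{r'}\sum_{i\in C}r_i\x_i$, and measure the spread of $\x$ on $C$ by
\[
D_C(\x)=\sum_{i\in C}r_i\norm{\x_i-\bar\x}^2,\qquad
P_C(\x)=\sum_{i,j\in C,\ i<j}r_ir_j\norm{\x_i-\x_j}.
\]

\begin{theorem}
\label{thm:avg}
If $C$ has a $\rho$-certificate, then every $\x$ satisfies
\begin{equation}
\tfrac12D_C(\x)+(\lambda-\rho)P_C(\x)\le f'(\x)-f'(\x^*).
\label{eq:avg}
\end{equation}
\end{theorem}
\begin{proof}
Replace $\x_i$ by $\bar\x$ for every $i\in C$. The penalty terms inside $C$ drop by $\lambda P_C(\x)$. The sum of the other penalty terms does not increase, since $r'\norm{\bar\x-\x_k}\le\sum_{i\in C}r_i\norm{\x_i-\x_k}$ for $k\notin C$. Because $\sum_{i\in C}r_i(\x_i-\bar\x)=\bz$, the quadratic part drops by $\frac12D_C(\x)-\sum_{i\in C}r_i(\x_i-\bar\x)^T\a_i$. For the same reason, the constant vector in the certificate cancels, and antisymmetry gives
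\begin{align*}
\sum_{i\in C}r_i(\x_i-\bar\x)^T\a_i
&=\sum_{i,j\in C}r_ir_j(\x_i-\bar\x)^T\q_{ij}\\
&=\sum_{i,j\in C,\ i<j}r_ir_j(\x_i-\x_j)^T\q_{ij}\le\rho P_C(\x).
\end{align*}
So $f'$ drops by at least the left side of \eqref{eq:avg}, and it cannot drop below $f'(\x^*)$.
\end{proof}

\begin{corollary}[Chiquet et al.\ \cite{chiquet}]
\label{cor:agg}
A set with a $\lambda$-certificate lies inside a cluster. In particular, each cluster at a smaller parameter value lies inside a cluster at $\lambda$.
\end{corollary}
\begin{proof}
Taking $\x=\x^*$ and $\rho=\lambda$ in \eqref{eq:avg} gives $D_C(\x^*)=0$. For the second claim, apply Lemma~\ref{lem:nec} at the smaller value.
\end{proof}

Thus clusters can only fuse as the parameter grows. We call $\lambda$ a \emph{fusion value} if a fusion takes place at $\lambda$, that is, if there are fewer clusters at $\lambda$ than at every smaller positive value. There are at most $n-1$ fusion values. For any other $\lambda$, Corollary~\ref{cor:agg} shows that some $\lambda_1\in(0,\lambda)$ has the same clusters as $\lambda$.

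\section{Feasibility and duality gap}
\label{sec:feas}
The second-order cone program (SOCP) used in \cite{JV} is
\begin{equation}
\begin{aligned}
\min\quad& f=\sum_i r_is_i+\lambda\sum_{i<j}r_ir_jt_{ij}\\
\text{s.t.}\quad&\y_{ij}=\x_i-\x_j,\quad t_{ij}\ge\norm{\y_{ij}}&&\forall i<j,\\
&\z_i=\x_i-\a_i,\quad u_i=s_i-1,\quad s_i\ge\norm{(\z_i,u_i)}&&\forall i,
\end{aligned}
\label{eq:primal}
\end{equation}
and its dual is
\begin{equation}
\begin{aligned}
\max\quad& h=\sum_i r_i(\a_i^T\bbeta_i+\gamma_i)\\
\text{s.t.}\quad&\lambda\ge\norm{\bdelta_{ij}}&&\forall i<j,\\
&\bbeta_i=-\sum_j r_j\bdelta_{ij},\quad 1-\gamma_i\ge\norm{(\bbeta_i,\gamma_i)}&&\forall i.
\end{aligned}
\label{eq:dual}
\end{equation}
A \emph{feasible solution} is a pair of feasible points for these two problems.

The Lagrangian dual objective of \eqref{eq:son} is $h'(\bdelta)=\sum_ir_i(\a_i^T\bbeta_i-\frac12\norm{\bbeta_i}^2)$. Antisymmetry gives $\sum_ir_i\x_i^T\bbeta_i=-\sum_{i<j}r_ir_j\y_{ij}^T\bdelta_{ij}$, and therefore
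\begin{equation}
f'(\x)-h'(\bdelta)=\frac12\sum_ir_i\norm{\z_i+\bbeta_i}^2+\sum_{i<j}r_ir_j\left(\lambda\norm{\y_{ij}}+\y_{ij}^T\bdelta_{ij}\right).
\label{eq:gap}
\end{equation}
Every summand is nonnegative, and all of them vanish exactly when $(\x,\bdelta)$ satisfies \eqref{eq:kkt}. In particular, $h'(\bdelta)\le f'(\x^*)$.

Squaring the last constraints of \eqref{eq:primal} and \eqref{eq:dual} gives $s_i\ge\frac12(1+\norm{\z_i}^2)$ and $\gamma_i\le\frac12(1-\norm{\bbeta_i}^2)$. Hence the conic gap $g:=f-h$ satisfies
\begin{equation}
g\ge f'(\x)-h'(\bdelta)+\lambda\sum_{i<j}r_ir_j\left(t_{ij}-\norm{\y_{ij}}\right).
\label{eq:g}
\end{equation}
Both $f'(\x)-h'(\bdelta)$ and $g$ serve as the duality gap in \cite{JV}. To cover both, we let the \emph{duality gap} $\mu$ be any number between them. Then
\begin{equation}
f'(\x)-f'(\x^*)\le f'(\x)-h'(\bdelta)\le\mu\le g.
\label{eq:mu}
\end{equation}

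\section{Clustering test}
\label{sec:test}
The test of Jiang and Vavasis starts from a feasible solution and a partition into candidate clusters. They offer two methods for choosing the partition.

\emph{Method A} picks an unassigned index $i$, groups it with all unassigned $j$ such that $\norm{\x_i-\x_j}\le\mu^{3/4}$, and repeats. \emph{Method B}, from Chi and Lange \cite{ChiLange}, has a fixed parameter $\nu>0$. It joins $i$ and $j$ by an edge when $\mathrm{prox}_{(\lambda/\nu)\norm{\cdot}}(\x_i-\x_j-\bdelta_{ij}/\nu)=\bz$, that is, when $\norm{\nu(\x_i-\x_j)-\bdelta_{ij}}\le\lambda$, and returns the connected components.

From the residuals $\bsigma_2^i=s_i\bbeta_i+(1-\gamma_i)\z_i$ and $\sigma_3^i=s_i\gamma_i+(1-\gamma_i)u_i$, the test forms $\bomega_i=(\sigma_3^i\z_i+\bsigma_2^i)/s_i$. For $i,j$ in a candidate $C$, it then computes
\begin{equation}
\q_{ij}=-\bdelta_{ij}+\frac1{r'}(\x_i-\x_j-\bomega_i+\bomega_j)-\frac1{r'}\sum_{k\notin C}r_k(\bdelta_{ik}-\bdelta_{jk}).
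\label{eq:q}
\end{equation}
It reports `success' when the following two conditions hold.

\medskip
\textbf{\textit{CGR subgradient condition}:} $\norm{\q_{ij}}\le\lambda$ whenever $i,j$ lie in the same candidate.

\textbf{\textit{Separation condition}:} $D_{C\cup C'}(\x)>2\mu$ for all distinct candidates $C,C'$.
\medskip

Formula \eqref{eq:q} can be shortened. Since $u_i=s_i-1$, we have $\sigma_3^i=s_i-(1-\gamma_i)$, so $\bomega_i=\z_i+\bbeta_i$. Thus $\x_i-\bomega_i=\a_i+\sum_{k=1}^nr_k\bdelta_{ik}$, and \eqref{eq:q} becomes
\begin{equation}
\q_{ij}=-\bdelta_{ij}+\frac{\bb_i(\bdelta)-\bb_j(\bdelta)}{r'}.
\label{eq:qsimple}
\end{equation}

\begin{theorem}[Jiang and Vavasis \cite{JV}]
\label{thm:sound}
If the test reports `success', then the candidates are the clusters.
\end{theorem}
\begin{proof}
By \eqref{eq:qsimple}, $\a_i-\sum_{j\in C}r_j\q_{ij}=\frac1{r'}\sum_{j\in C}r_j\bb_j(\bdelta)$ for every $i$ in a candidate $C$. So $\q$ is a $\lambda$-certificate, and $C$ lies inside a cluster by Corollary~\ref{cor:agg}. Suppose that two candidates $C,C'$ lie in one cluster $S$. A weighted centroid minimizes the weighted sum of squared distances, so $D_{C\cup C'}(\x)\le D_S(\x)$. Lemma~\ref{lem:nec}, \eqref{eq:avg} and \eqref{eq:mu} give $D_S(\x)\le2\mu$, contradicting the separation condition.
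\end{proof}

\section{A property of path following}
\label{sec:path}
For $\theta>0$, call a feasible solution \emph{$\theta$-balanced} if
\begin{equation}
r_ir_j\,t_{ij}\left(\lambda-\norm{\bdelta_{ij}}\right)\ge\theta g>0\qquad\forall i<j.
\label{eq:bal}
\end{equation}
This is all that we need from the algorithm. We now check it for the algorithms of \cite{JV}, which solve the SOCP as a semidefinite program (SDP).

The extreme eigenvalues of the arrow matrix
\[
\Arw(\tau,\w)=\begin{pmatrix}\tau&\w^T\\ \w&\tau I\end{pmatrix}
\]
are $\tau\pm\norm{\w}$. The SDP writes the cone constraints of \eqref{eq:primal} as $X\succeq0$, where $X$ is block diagonal with blocks $X_{ij}=\Arw(t_{ij},\y_{ij})$ and $\Arw(s_i,(\z_i,u_i))$. Let $Z\succeq0$ be the dual matrix, and let $Z_{ij}$ be its diagonal block in the position of $X_{ij}$. The dual constraints for the variables $(t_{ij},\y_{ij})$ read
\begin{equation}
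\langle Z_{ij},\Arw(\tau,\w)\rangle=r_ir_j(\lambda\tau+\bdelta_{ij}^T\w)\qquad\forall(\tau,\w).
\label{eq:Z}
\end{equation}
The other diagonal blocks represent $r_i(1-\gamma_i,\bbeta_i,\gamma_i)$ in the same way, and $\langle X,Z\rangle=g$.

\begin{lemma}
\label{lem:path}
A feasible pair $X,Z\succ0$ with $X^{1/2}ZX^{1/2}\succeq\theta gI$ is $\theta$-balanced.
\end{lemma}
\begin{proof}
We have $Z\succeq\theta gX^{-1}$ and $X_{ij}\preceq2t_{ij}I$, so $Z_{ij}\succeq\frac{\theta g}{2t_{ij}}I$. Choose a unit vector $\e$ with $\bdelta_{ij}^T\e=-\norm{\bdelta_{ij}}$. The matrix $\Arw(1,\e)$ is positive semidefinite with trace $d+1\ge2$. Hence \eqref{eq:Z} gives $r_ir_j(\lambda-\norm{\bdelta_{ij}})=\langle Z_{ij},\Arw(1,\e)\rangle\ge\theta g/t_{ij}$.
\end{proof}

Under the assumptions of Luo et al.\ \cite{Luo}, the iterates are feasible and positive definite, $g\to0$, and the convergence is tangential to the central path. The last condition means that $X^{1/2}ZX^{1/2}/\mu'\to I$, where $\mu'=g/N$ and $N$ is the order of $X$. The smallest eigenvalues of the matrices $X^{1/2}ZX^{1/2}/g$ then form a positive sequence with limit $1/N$. By Lemma~\ref{lem:path}, \emph{all the iterates are $\theta$-balanced for a single $\theta>0$}.

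Tangential convergence is more than we need. Every point of the wide neighborhood $X^{1/2}ZX^{1/2}\succeq\kappa\mu'I$, with $\kappa>0$ fixed, is $(\kappa/N)$-balanced. Appendix~\ref{app:socp} checks \eqref{eq:bal} for methods that follow the central path of the SOCP itself, a case that the proof in \cite{JV} does not cover.

\section{Test guarantee}
\label{sec:guarantee}
The following statement contains \cite[Theorem 7.1]{JV}.

\begin{theorem}
\label{thm:main}
Suppose that $\lambda$ is not a fusion value, and let $\theta>0$. There is $\mu_0>0$ such that, at every $\theta$-balanced solution with $\mu\le\mu_0$, Methods A and B both return the clusters, and the CGR subgradient and separation conditions hold for them.

In particular, for a primal-dual path following algorithm satisfying the assumptions of Luo et al., the test succeeds at every iterate with a sufficiently small duality gap, and hence after finitely many iterations.
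\end{theorem}

Fix $\lambda_1\in(0,\lambda)$ with the same clusters as $\lambda$, and put $\eta=\lambda-\lambda_1$.

\subsection{Bounds inside a cluster}
\begin{lemma}
\label{lem:margin}
At a $\theta$-balanced solution, any $i<j$ in the same cluster satisfy
\[
\norm{\x_i-\x_j}\le\frac{\mu}{\eta r_ir_j},\qquad\norm{\bdelta_{ij}}\le\lambda-\theta\eta.
\]
\end{lemma}
\begin{proof}
The cluster has a $\lambda_1$-certificate, by Lemma~\ref{lem:nec} applied at $\lambda_1$. So \eqref{eq:avg} and \eqref{eq:mu} give $\eta r_ir_j\norm{\y_{ij}}\le f'(\x)-h'(\bdelta)\le\mu$, which proves the first bound. Inserting this in \eqref{eq:g} yields
\[
g\ge\eta r_ir_j\norm{\y_{ij}}+\lambda r_ir_j\left(t_{ij}-\norm{\y_{ij}}\right)\ge\eta r_ir_jt_{ij}.
\]
Now \eqref{eq:bal} gives $\lambda-\norm{\bdelta_{ij}}\ge\theta g/(r_ir_jt_{ij})\ge\theta\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
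If no such $\mu_0$ exists, there is a sequence of $\theta$-balanced solutions with $\mu\to0$, at each of which the conclusion fails. The vectors $\bdelta$ are bounded, and then so are the vectors $\x$, by \eqref{eq:gap}. Pass to a subsequence along which $(\x,\bdelta)$ converges. The limit makes \eqref{eq:gap} vanish, so it is a pair $(\x^*,\bdelta^*)$ satisfying \eqref{eq:kkt}. By Lemma~\ref{lem:margin}, $\|\bdelta^*_{ij}\|<\lambda$ whenever $i,j$ share a cluster.

\emph{Candidates.} If $i,j$ share a cluster, then eventually $\norm{\x_i-\x_j}\le\mu^{3/4}$ by Lemma~\ref{lem:margin}, and $\norm{\nu(\x_i-\x_j)-\bdelta_{ij}}\to\|\bdelta_{ij}^*\|<\lambda$. If they do not, then $\norm{\x_i-\x_j}$ has a positive limit, and $\norm{\nu(\x_i-\x_j)-\bdelta_{ij}}\to\nu\|\x_i^*-\x_j^*\|+\lambda>\lambda$ by \eqref{eq:kkt}. So both methods eventually return the clusters.

\emph{CGR subgradient condition.} Inside a cluster, \eqref{eq:qsimple} and Lemma~\ref{lem:nec} give $\q_{ij}\to-\bdelta_{ij}^*$. So eventually $\norm{\q_{ij}}<\lambda$.

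\emph{Separation condition.} For distinct clusters, $D_{C\cup C'}(\x)\to D_{C\cup C'}(\x^*)>0$, while $2\mu\to0$.

There are finitely many pairs to check, so the conclusion holds far enough along the subsequence. This is a contradiction. The statement about path following now follows from Section~\ref{sec:path} and $\mu\le g\to0$.
\end{proof}

Balance was used only to keep $\norm{\bdelta_{ij}}$ away from $\lambda$ inside clusters. Points of the central path are $(1/N)$-balanced, so their dual variables $\bdelta(\mu')$ have this property. The proof therefore also applies to any feasible iterates with $\mu\to0$ and $\norm{\bdelta-\bdelta(\mu')}\to0$. This includes the form $\norm{\bdelta-\bdelta(\mu')}=O(\mu')$ in which \cite{JV} uses tangential convergence.

\subsection{Complexity}
The threshold in \cite{JV} depends on unspecified constants from \cite{Luo}. Lemma~\ref{lem:margin} has no such constants, so an explicit threshold is available. Let $r_{\min}=\min_ir_i$ and $R=\sum_ir_i$. Let $\Delta$ be the least distance between distinct points $\x_i^*$, with $\Delta=\infty$ if there is only one cluster.

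\begin{corollary}
\label{cor:explicit}
If $\lambda$ is not a fusion value, the test with Method A succeeds at every $\theta$-balanced solution with
\[
\mu<\min\left\{(\eta r_{\min}^2)^4,\ \left(\frac\Delta2\right)^{4/3},\ \frac{r_{\min}\Delta^2}{16},\ \frac{\theta^2\eta^2r_{\min}^3}{2(1+\lambda R/\Delta)}\right\}.
\]
\end{corollary}
The calculation is in Appendix~\ref{app:explicit}.

\section{Discussion}
Inequality \eqref{eq:avg} gave the agglomeration property, the validity of both conditions of the test, and the bounds inside a cluster. The algorithm entered only through \eqref{eq:bal}.

Jiang and Vavasis ask whether the guarantee extends to general primal-dual algorithms. A vanishing gap alone is not enough. Take $d=1$, unit weights and data $(-1,1,0)$. The multipliers $\delta^*_{12}=\frac12$ and $\delta^*_{23}=\delta^*_{31}=-\frac12$ show that $\x^*=\bz$ for all $\lambda\ge\frac12$, so $\lambda=1$ is not a fusion value. At $\lambda=1$, let $\x=\bz$, $\delta_{12}=1$ and $\delta_{23}=\delta_{31}=\epsilon\in(0,1)$. The gap \eqref{eq:gap} equals $\epsilon^2$, but \eqref{eq:qsimple} gives $q_{12}=-1-2\epsilon/3$ for the true cluster, so the test fails. Whether the iterates of a particular method such as ADMM can behave in this way is not settled here.

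\appendix
\section{Following the central path of the SOCP}
\label{app:socp}
Consider the primal and dual cone blocks $\bm p=(t_{ij},\y_{ij})$ and $\w=r_ir_j(\lambda,\bdelta_{ij})$ of a strictly feasible solution. In the Jordan algebra notation of \cite{AG}, the wide neighborhood requires the eigenvalues of $Q_{\bm p^{1/2}}\w$ to be at least $cg$, for a fixed $c>0$. Equivalently, $\w-cg\,\bm p^{-1}$ lies in the second-order cone, where $\bm p^{-1}=(t_{ij},-\y_{ij})/(t_{ij}^2-\norm{\y_{ij}}^2)$. Take the inner product with $(1,\e)$, where $\e$ is as in the proof of Lemma~\ref{lem:path}. This gives
\[
r_ir_j\left(\lambda-\norm{\bdelta_{ij}}\right)\ge cg\,\frac{t_{ij}-\y_{ij}^T\e}{t_{ij}^2-\norm{\y_{ij}}^2}\ge\frac{cg}{t_{ij}+\norm{\y_{ij}}}\ge\frac{cg}{2t_{ij}}.
\]
So the solution is $(c/2)$-balanced, and Theorem~\ref{thm:main} applies.

\section{Proof of Corollary \ref{cor:explicit}}
\label{app:explicit}
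\begin{proof}
Inside a cluster, Lemma~\ref{lem:margin} and the first bound on $\mu$ give $\norm{\x_i-\x_j}\le\mu^{3/4}$. Strong convexity and \eqref{eq:mu} give $\frac12\sum_ir_i\norm{\x_i-\x_i^*}^2\le\mu$. For $i,j$ in distinct clusters $C,C'$, the second and third bounds therefore give
\begin{gather*}
\norm{\x_i-\x_j}\ge\Delta-2\sqrt{\mu/r_{\min}}>\Delta/2>\mu^{3/4},\\
D_{C\cup C'}(\x)\ge\tfrac12r_{\min}\norm{\x_i-\x_j}^2>\tfrac18r_{\min}\Delta^2>2\mu.
\end{gather*}
So Method A returns the clusters, and the separation condition holds.

Now let $i$ lie in a cluster $C$, let $\bdelta^*$ satisfy \eqref{eq:kkt}, and put $\w_i=\x_i^*-\a_i+\bbeta_i$. For $k\notin C$, write $\y^*_{ik}=\x_i^*-\x_k^*$. Then
\[
\norm{\bdelta_{ik}-\bdelta^*_{ik}}^2\le2\lambda^2-2\bdelta_{ik}^T\bdelta_{ik}^*\le\frac{2\lambda}{\Delta}\left(\lambda\norm{\y^*_{ik}}+\bdelta_{ik}^T\y^*_{ik}\right).
\]
Apply \eqref{eq:gap} to $(\x^*,\bdelta)$, whose gap is at most $\mu$, and keep only the terms for $i$ and for the pairs $\{i,k\}$ with $k\notin C$. We obtain
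\[
\norm{\w_i}^2+\sum_{k\notin C}\frac{\Delta r_k}{\lambda}\norm{\bdelta_{ik}-\bdelta^*_{ik}}^2\le\frac{2\mu}{r_i}.
\]
Since $\bb_i(\bdelta^*)-\bb_i(\bdelta)=\w_i+\sum_{k\notin C}r_k(\bdelta_{ik}-\bdelta^*_{ik})$, the Cauchy--Schwarz inequality and the fourth bound give
\[
\norm{\bb_i(\bdelta)-\bb_i(\bdelta^*)}^2\le\left(1+\frac{\lambda R}{\Delta}\right)\frac{2\mu}{r_{\min}}<(\theta\eta r_{\min})^2.
\]
For distinct $i,j\in C$ we have $r'\ge2r_{\min}$ and, by Lemma~\ref{lem:nec}, $\bb_i(\bdelta^*)=\bb_j(\bdelta^*)$. Hence \eqref{eq:qsimple} and Lemma~\ref{lem:margin} give $\norm{\q_{ij}}<(\lambda-\theta\eta)+\theta\eta=\lambda$.
\end{proof}

\end{document}
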